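# How Many Edges Does Moment-Preserving Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-preserving sampling deletes edges from a graph while keeping the spectral moments $m_k$ of its random walk close to their original values. We ask: *how small can the error be made when only $bn$ edges of an $n$-node graph may remain?* We determine the worst-case error up to absolute constants, for every number of moments. The moment $m_2$ alone is preserved within $1/n$ by a matching. For $(m_2,m_3)$, the optimal error on large graphs is **of order $1/b^2$**. Once $m_4$ is included, it is **of order $1/b$**. Further orders cost nothing more: if each node keeps any $b$ of its edges, or all of them when it has fewer, then **every moment is preserved within $4/b$**. Thus accuracy $\varepsilon$ takes $\Theta(n/\sqrt\varepsilon)$ edges for two moments and $\Theta(n/\varepsilon)$ edges for all of them. No edge is reweighted, and no assumption is made on the input graph.

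## 1 Introduction

Cai and Zafarani (2026) sample a graph by repeatedly deleting the edge that keeps a chosen list of spectral moments closest to its original value. They compute the effect of each deletion exactly, and their experiments show that the resulting subgraphs retain several structural properties. They leave open how far such a procedure can go. This is a question about the graph rather than the sampler: *does a sparse subgraph with nearly the same moments exist?*

Sparsification theory does not settle it. Spectral sparsifiers (Batson et al., 2012) and nuclear-norm sparsifiers (Jin et al., 2024) keep $O(n/\varepsilon^2)$ edges for accuracy $\varepsilon$. They also reweight edges or normalize by the original degrees. In an unweighted subgraph, each deletion changes the transition probabilities of the adjacent edges. On the other hand, a moment is a single average, so errors in different parts of the graph may cancel.

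**Present work.** We find the optimal trade-off between edges and error. It depends on whether the closed walks being counted can repeat a node. Walks of length two or three cannot, which allows a rounding argument that cancels the error of order $1/b$. Walks of length four can, and we give graphs on which this error cannot be cancelled. Our contributions are:

- We prove a **guarantee for all moment orders at once**. A deterministic $O(bn)$-time rule gives error at most $4/b$ in every moment, and in the heat trace at every time.
- We prove a **quadratically better guarantee for $(m_2,m_3)$**. Every graph has a subgraph with at most $bn$ edges and error $O(1/b^2)+o(1)$.
- We prove **matching lower bounds** for every sampler. The bound for two moments also identifies the closure of the set of attainable pairs $(m_2,m_3)$.

## 2 Preliminaries

**Graphs and moments.** Graphs are finite, simple and unweighted, with $n$ nodes. Subgraphs keep all $n$ nodes. We write $d_v$ for the degree of $v$, $N(v)$ for its neighborhood, and $N[v]=N(v)\cup\{v\}$. The set of edges inside a node set $Y$ is $E(Y)$.

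Following Cai and Zafarani (2026), let $P=AD^{-1}$, with a zero column at each isolated node, and put
$$T_k=\operatorname{Tr}(P^k),\qquad m_k=T_k/n .$$
The matrix $P$ is similar to $P_{\rm sym}=D^{-1/2}AD^{-1/2}$, whose eigenvalues lie in $[-1,1]$. Give a closed walk $v_0v_1\cdots v_{k-1}v_0$ the weight $\prod_i 1/d_{v_i}$. Then $T_k$ is the total weight of the closed walks of length $k$. In particular, $T_1=0$ and
$$T_2=\sum_{\text{edges }uv}\frac{2}{d_ud_v},\qquad T_3=\sum_{\text{triangles }uvz}\frac{6}{d_ud_vd_z}.$$

**Sampling error.** For an integer $b$ and $K\in\{2,3,\dots,\infty\}$, define
$$\operatorname{err}_K(G,b)=\min_{\substack{H\subseteq G\\ |E(H)|\le bn}}\ \sup_{2\le k\le K}|m_k(H)-m_k(G)|,$$
where $k$ ranges over integers. The worst case over large graphs is
$$\varepsilon_K(b)=\limsup_{n\to\infty}\ \max_{|V(G)|=n}\operatorname{err}_K(G,b).$$

## 3 The Optimal Sampling Error

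**Theorem 1 (Optimal error for every number of moments).** *There is an absolute constant $C$ such that the following hold for every integer $b\ge2$.*

1. *$\varepsilon_2(b)=0$. In fact, $\operatorname{err}_2(G,b)\le 1/n$ for every $G$.*
2. *$\dfrac1{256\,b^2}\le\varepsilon_3(b)\le\dfrac{C}{b^2}$.*
3. *$\dfrac1{301(86b+1)}\le\varepsilon_K(b)\le\dfrac4b$ for every $4\le K\le\infty$.*

*Proof of part 1.* Let each non-isolated node choose a uniformly random neighbor, independently. The pairs that choose each other form a matching of expected size $T_2(G)/2$. Hence $G$ has a matching with $\lceil T_2(G)/2\rceil$ edges. A matching with $r$ edges has $T_2=2r$, so we take $r$ to be an integer nearest to $T_2(G)/2$. ∎

Sections 4 and 5 prove the upper bounds in parts 3 and 2. Section 6 proves the lower bounds.

## 4 Preserving Low Degrees Retains All Moments

We show that closed walks through high-degree nodes have little total weight. Summing over the position of such a node in the walk gives the easy bound $kn/b$. The following lemma removes the factor $k$.

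**Lemma 2 (Closed walks through high-degree nodes).** *Let $U$ be a set of nodes, each of degree at least $b\ge1$. Let $\omega_k$ be the total weight of the closed walks of length $k$ that meet $U$. Then $0\le\omega_k\le 4n/b$ for every $k\ge2$.*

*Proof.* We first bound a sum over lengths. Let $p_s(v,y)$ be the $s$-step transition probability from $v$ to $y$. For $v\in U$ and $s\ge1$,
$$p_s(v,y)=\frac1{d_v}\sum_{z\in N(v)}p_{s-1}(z,y)\le\frac1b\sum_z p_{s-1}(z,y).$$
Let $\pi(y,v)$ be the probability that $v$ is the first node of $U$ visited by the walk from $y$, counting time zero. Split each closed walk at its first visit to $U$. Since $\sum_{v\in U}\pi(y,v)\le1$, for every $q\ge1$ we get
$$\sum_{i=1}^{q}\omega_i\le\sum_y\sum_{v\in U}\pi(y,v)\sum_{s=1}^{q}p_s(v,y)\le\frac1b\sum_{s=1}^{q}\sum_{z,y}p_{s-1}(z,y)\le\frac{qn}{b}.\tag{1}$$

Next, let $B$ be the principal submatrix of $P_{\rm sym}$ on the nodes outside $U$. Then $\omega_k=\operatorname{Tr}P_{\rm sym}^k-\operatorname{Tr}B^k$. For $s>0$, let $\nu_+(s)$ be the number of eigenvalues of $P_{\rm sym}$ above $s$, minus the same number for $B$. Define $\nu_-(s)$ likewise, using eigenvalues below $-s$. Both are nonnegative by Cauchy interlacing, and
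$$\omega_k=k\int_0^1s^{k-1}\bigl(\nu_+(s)+(-1)^k\nu_-(s)\bigr)\,ds .$$
Put $I_k=\int_0^1s^{k-1}(\nu_++\nu_-)\,ds$. This sequence is nonincreasing, and $\omega_k\le kI_k$, with equality for even $k$. With $\ell=\lfloor k/2\rfloor$, Eq. (1) gives
$$\frac{2\ell n}{b}\ge\sum_{i=1}^{\ell}\omega_{2i}=\sum_{i=1}^{\ell}2i\,I_{2i}\ge\ell(\ell+1)I_k .$$
Therefore $\omega_k\le \frac{2k}{\ell+1}\cdot\frac nb\le\frac{4n}{b}$. ∎

**Theorem 3 (Uniform preservation).** *Let $H\subseteq G$ satisfy $d_H(v)\ge\min\{d_G(v),b\}$ for every node $v$. Then*
$$\boxed{\ \sup_{k\ge2}|m_k(H)-m_k(G)|\le 4/b.\ }$$

*Proof.* Let $U=\{v:d_G(v)\ge b\}$. Nodes outside $U$ keep all their edges. The closed walks avoiding $U$ are therefore the same in both graphs and have the same weights. By Lemma 2, the other closed walks have total weight in $[0,4n/b]$ in each graph. ∎

To construct such an $H$, let each node mark its first $\min\{d_G(v),b\}$ edges, and keep the marked edges. This keeps at most $bn$ edges and takes $O(bn)$ time with adjacency lists.

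The guarantee can also be added to any sequential sampler, including that of Cai and Zafarani. Allow a deletion only when both endpoints currently have degree greater than $b$. Theorem 3 then applies after every step. When no deletion is allowed, each edge meets a node of degree at most $b$, so at most $bn$ edges remain.

**Corollary 4 (Diffusion at every scale).** *Under the hypothesis of Theorem 3, the normalized heat trace $e^{-t}\sum_k t^km_k/k!$ changes by at most $4/b$ for all $t\ge0$. So does the normalized PageRank trace $\alpha\sum_k(1-\alpha)^km_k$ for all $\alpha\in(0,1)$.*

*Proof.* Both are convex combinations of moments, and $m_0,m_1$ do not change. ∎

## 5 Two Moments Can Be Preserved Quadratically Better

The expressions for $T_2$ and $T_3$ are multilinear in the inverse degrees. We exploit this by letting node weights lag behind the inverse degrees. The effects of deleting an edge and of renormalizing its endpoints can then be controlled separately.

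**States.** A *state* consists of a subgraph $H\subseteq G$ and weights $x_v\in\{1,\frac12,\dots,\frac1n\}$ with $x_vd_v\le1$. Degrees and neighborhoods now refer to $H$. Define
$$w_{uv}=2x_ux_v,\qquad w_{uvz}=6x_ux_vx_z,\qquad W_v=\sum_{u\in N(v)}x_u .$$
Let $\mathbf T=(T_2,T_3)$ record the total weights of the edges and of the triangles. A state is *tight* if $x_v=1/d_v$ at every non-isolated node. In that case $\mathbf T=n\,(m_2(H),m_3(H))$.

In every state, $\sum_vW_v\le n$ and $x_vW_v\le1$. The edges at $v$ have total weight $2x_vW_v$. Since $2x_yx_z\le x_y^2+x_z^2$, the triangles at $v$ have total weight at most $3x_v\sum_{y\in N(v)}x_y^2d_y\le3x_vW_v$. Hence
$$\text{the edges and triangles containing $v$ weigh at most }5x_vW_v\le5.\tag{2}$$

**Moves.** A *move* passes to a different state by deleting edges and then raising weights. Either part may be empty. The move is *local* if there are a node $v$ and a set $Y\subseteq N[v]$ such that:

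- every deleted edge meets $Y$, and only weights in $Y$ are raised;
- either $|Y|\le3$, or no weight more than doubles.

Suppose that all $W_u\le L$, where $L\ge1$. By Eq. (2), the edges and triangles meeting $Y$ weigh at most $5+5L^2\le10L^2$ before a local move. They weigh at most $80L^2$ after it. So, in Euclidean norm,
$$\|\Delta\mathbf T\|\le90L^2.\tag{3}$$

Given a unit vector $(\alpha,\beta)$, put $F=\alpha T_2+\beta T_3$. A state is *stable* for $F$ if every local move strictly decreases $F$. The main step is that a dense stable state always has a cheap deletion.

**Proposition 5 (Cheap deletion).** *There is an absolute constant $C_0$ with the following property. Every state that is stable for $F$ is tight. If it has $m>n$ edges, then some local move deletes $r$ edges, with $1\le r<n$, and decreases $F$ by at most $C_0\,r\,(n/m)^3$.*

The proof is in Appendix A. We combine the proposition with the steering argument of Blackwell (1956).

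**Theorem 6 (Preserving two moments).** *There is an absolute constant $C$ such that, for every graph $G$ with $n\ge3$ nodes and every integer $b\ge2$,*
$$\boxed{\ \operatorname{err}_3(G,b)\le C\left(\frac1{b^2}+\frac{\ln n}{n^{1/4}}\right).\ }$$

*Proof.* Start from a tight state on $G$, let $\mathbf T^*$ be its value of $\mathbf T$, and set $L=n^{1/4}$. At each step, let $\mathbf e=\mathbf T-\mathbf T^*$ and define $F$ by $(\alpha,\beta)=-\mathbf e/\|\mathbf e\|$. If $\mathbf e=0$, use any unit vector. Stop if the state is tight and has at most $bn$ edges. Otherwise, use the first applicable rule:

1. If some $W_v>L$, delete all edges at $v$.
2. If some local move does not decrease $F$, make that move.
3. Make the move of Proposition 5.

When rule 3 is reached, the state is stable and hence tight, so $m>bn$ and the proposition applies. The process terminates, because edges only disappear and weights only increase within a finite set.

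*Total loss.* Let $\ell_i\ge0$ be the amount by which step $i$ decreases its own functional $F$, or zero if it does not decrease it.

Each use of rule 1 has $\ell_i\le5$. It also lowers $\sum_u\sum_{a=1}^{d_u}1/a$ by at least $\sum_{u\in N(v)}1/d_u\ge W_v>L$. This potential never increases, so rule 1 is used at most $n(1+\ln n)/L$ times. Rule 2 has no loss. The losses under rule 3 sum to at most
$$C_0n^3\int_{(b-1)n}^\infty s^{-3}\,ds\le\frac{2C_0n}{b^2}.$$
Thus $\sum_i\ell_i=O(n/b^2+n^{3/4}\ln n)$.

*Total movement.* Perform the deletions and raises of each move one at a time. A deletion cannot increase either coordinate of $\mathbf T$, and a raise cannot decrease either. By Eq. (2), raising a weight from $x$ to $x'$ adds at most $5(1-x/x')\le5\ln(x'/x)$ to $T_2+T_3$. All raises together therefore add at most $5n\ln n$.

Since $T_2+T_3$ starts at most $2n$ and stays nonnegative, $\sum_i\|\Delta_i\mathbf T\|\le2n+10n\ln n$. Every step satisfies the bound in Eq. (3), including those under rule 1. Hence $\sum_i\|\Delta_i\mathbf T\|^2=O(n^{3/2}\ln n)$.

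*Final error.* The choice of $F$ gives
$$\|\mathbf e_{i+1}\|^2\le\|\mathbf e_i\|^2+2\ell_i\|\mathbf e_i\|+\|\Delta_i\mathbf T\|^2 .$$
So $e^*=\max_i\|\mathbf e_i\|$ satisfies $(e^*)^2\le2e^*\sum_i\ell_i+\sum_i\|\Delta_i\mathbf T\|^2$. It follows that
$$e^*\le2\sum_i\ell_i+\Bigl(\sum_i\|\Delta_i\mathbf T\|^2\Bigr)^{1/2}=O\bigl(n/b^2+n^{3/4}\ln n\bigr).$$
The final state is tight, so dividing by $n$ proves the theorem. ∎

## 6 Both Rates Are Optimal

### 6.1 Cliques force error of order $1/b^2$

**Lemma 7 (An inequality between $T_2$ and $T_3$).** *Consider a graph with $n_0$ isolated nodes. For each edge, let $a\le c$ denote the degrees of its endpoints. For all $s,t\ge0$,*
$$(1-s-t)T_2-T_3+stn\ \ge\ stn_0+\sum_{\rm edges}\frac{2}{ac}\left[\frac{(1-as)(1-at)}{a}+\frac{st(c-a)}2\right].$$

*Proof.* By the AM–GM inequality, the weight of a triangle is at most the sum of $2(ac)^{-3/2}$ over its three edges. An edge lies in at most $a-1$ triangles, and $\sqrt{ac}\ge a$. Hence $T_3\le\sum\frac2{ac}(1-\frac1a)$. Now substitute $T_2=\sum\frac2{ac}$ and $n-n_0=\sum\frac2{ac}\cdot\frac{a+c}2$. ∎

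*Proof of the lower bound in Theorem 1(2).* Put $d=8b$ and $s=t=1/d$. Every bracket in Lemma 7 is nonnegative. If $a\le d/2$, then $(1-a/d)^2/a\ge1/(4a)\ge a/d^2$, so the edge contributes at least $(\frac1a+\frac1c)/d^2$. The right side is thus at least $1/d^2$ times the number of nodes of degree at most $4b$.

A graph $H$ with at most $bn$ edges has at least $n/2$ such nodes. Therefore
$$\Bigl(1-\frac2d\Bigr)m_2(H)-m_3(H)+\frac1{d^2}\ge\frac1{2d^2}.$$
Let $G$ be a disjoint union of copies of $K_{d+1}$. Its moments are $(m_2,m_3)=(\frac1d,\frac1d-\frac1{d^2})$, at which the left side vanishes. So one of the two moments differs between $H$ and $G$ by at least $1/(4d^2)=1/(256b^2)$. ∎

This proof does not use $H\subseteq G$, so allowing edge additions does not improve the rate. The lemma also identifies which target profiles can be approached at all.

**Corollary 8 (Attainable targets).** *The closure of the set of all pairs $(m_2(G),m_3(G))$ is the convex hull of $(0,0)$ and the points $(\frac1d,\frac1d-\frac1{d^2})$, $d=1,2,\dots$*

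*Proof.* Take $s=1/d$ and $t=1/(d+1)$. Since $a$ is an integer, every bracket in Lemma 7 is nonnegative. So $(m_2,m_3)$ lies on or below the line through each two consecutive listed points. Together with $0\le m_2\le1$ and $m_3\ge0$, these inequalities define the stated hull. Disjoint unions of cliques and isolated nodes give a dense subset of it. ∎

### 6.2 Pendant paths force error of order $1/b$

*Proof of the lower bound in Theorem 1(3).* Form $G$ from a clique on $N$ nodes by attaching 21 disjoint pendant paths $v\,y\,z$ to each clique node $v$. Thus $n=43N$. For $H\subseteq G$, define
$$\Psi(H)=T_4(H)-\tfrac34T_2(H)+\tfrac{21}4N .$$
In $G$, the closed walks avoiding the clique contribute $21N$ to $T_2$ and $21N/2$ to $T_4$. By Lemma 2, the others contribute $O(1)$. Hence $\Psi(G)=O(1)$.

Now let $H$ have at most $bn$ edges. Put $x_v=1/d_H(v)$, with $x_v=0$ at isolated nodes, and $\sigma_{uv}=x_ux_v$. Counting only the closed 4-walks on one edge or on two adjacent edges gives
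$$\Psi(H)\ge\sum_e\Bigl(2\sigma_e^2-\tfrac32\sigma_e\Bigr)+4\sum_{\{e,f\}\text{ adjacent}}\sigma_e\sigma_f+\tfrac{21}4N .$$
Assign to each pendant path the constant $\frac14$ and the terms involving only its own edges. Its contribution is bounded below as follows.

| Edges kept | $vy$ and $yz$ | $yz$ only | $vy$ only | neither |
|---|---|---|---|---|
| Contribution at least | $x_v/4$ | $3/4$ | $1/4-3x_v/2$ | $1/4$ |

Since $2x_ux_v\le x_u^2+x_v^2$, the clique edges contribute at least $-\frac34x_v$ per clique node $v$. All other terms are nonnegative. We total these bounds at a clique node $v$.

- If $d_H(v)\ge12$, each path contributes at least $x_v/4$. The total is at least $18x_v/4$.
- If $d_H(v)\le11$, at least 10 paths have lost an edge, and at most $d_H(v)$ paths keep only $vy$. The total is at least $\frac{10}4-\frac32-\frac34=\frac14$.

In both cases the total is at least $1/(4(d_H(v)+1))$. The clique nodes have average degree at most $86b$ in $H$, so convexity gives
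$$\Psi(H)\ge\frac{N}{4(86b+1)}.$$
Finally, $\Psi(H)-\Psi(G)\le\frac74n\max_{k\in\{2,4\}}|m_k(H)-m_k(G)|$. Letting $N\to\infty$ proves the bound. ∎

## 7 Related Work

**Graph sparsification.** Spectral sparsifiers use $O(n/\varepsilon^2)$ reweighted edges (Batson et al., 2012). Singular-value sparsifiers approximate every power of the walk, also with reweighting and quadratic dependence on $1/\varepsilon$ (Ahmadinejad et al., 2023; see also Anand, 2026). Sampling a fixed number of edges per node appears, with reweighting, in Sadhanala et al. (2016).

The closest result to Theorem 3 is that of Jin et al. (2024). For unweighted graphs, they discard the entries of $P_{\rm sym}$ at high-degree nodes. This leaves $O(n/\varepsilon^2)$ entries and nuclear-norm error at most $\varepsilon n$, which implies error at most $k\varepsilon$ in $m_k$. They show that this sparsity is nearly optimal for the nuclear norm. Section 4 uses the same division into high and low degrees. These earlier sparsifiers approximate a matrix. For moments alone, our bounds need fewer edges, do not grow with $k$, and hold for unweighted subgraphs.

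**Spectral moments.** Cohen-Steiner et al. (2018) estimate spectra from moments, and Jin and Zafarani (2020) use moments as graph coordinates. The sampling problem is due to Cai and Zafarani (2026), as are the local statistics $W_v$ and $M_{uv}$ used here. Our treatment of slack weights resembles pipage rounding (Ageev and Sviridenko, 2004). Corollary 8 is an analogue of the convex hull theorem of Bollobás (1976) for clique densities.

## 8 Conclusion

With $bn$ edges, the optimal worst-case error on large graphs is zero for $m_2$, of order $1/b^2$ for $(m_2,m_3)$, and of order $1/b$ for every longer initial list of moments. The lower bounds apply to all samplers, and a degree test suffices to attain the last rate. The constant in Theorem 6 is large, and we have not optimized it or the term in $n$. That construction deletes several edges at a time. We do not know whether single-edge greedy selection attains the rate $1/b^2$.

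## References

- A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. *FOCS*, 2023.
- E. Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.
- J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- B. Bollobás. On complete subgraphs of different orders. *Math. Proc. Cambridge Philos. Soc.*, 1976.
- W. Cai and R. Zafarani. Moment-guided edge sampling. arXiv:2609.30472, 2026.
- D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. *KDD*, 2018.
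- S. Jin and R. Zafarani. The spectral zoo of networks: embedding and visualizing networks with spectral moments. *KDD*, 2020.
- Y. Jin, I. Karmarkar, C. Musco, A. Sidford, and A. V. Singh. Faster spectral density estimation and sparsification in the nuclear norm. arXiv:2406.07521, 2024.
- V. Sadhanala, Y.-X. Wang, and R. Tibshirani. Graph sparsification approaches for Laplacian smoothing. *AISTATS*, 2016.

## A Proof of Proposition 5

The cheap move isolates one node and raises the weights of some of its neighbors. To first order, these two effects cancel on average. Most of the proof bounds the remaining interaction term.

**Setting and notation.** Fix a state that is stable for $F=\alpha T_2+\beta T_3$. We ignore isolated nodes throughout.

Isolating a node $v$ decreases $F$, so the terms of $F$ containing $x_v$ have positive sum. If $x_v<1/d_v$, raising $x_v$ would increase $F$. Hence the state is tight.

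Now assume $m>n$. We claim that $\beta>0$. Otherwise $\alpha>0$, by the preceding paragraph. Choose a component with at least three nodes, a node $v$ of minimum degree in it, and a neighbor $u$ of $v$. The edges meeting $\{u,v\}$ weigh at most 2. Indeed, if $d_v=1$ they all contain $u$, and otherwise all weights in the component are at most $1/2$. Delete these edges except $uv$, and set $x_u=x_v=1$. This local move does not decrease $T_2$ or increase $T_3$, contradicting stability.

Write $F/\beta=T_3-\theta T_2$. For an edge $uv$, let
$$c_{uv}=|N(u)\cap N(v)|,\qquad M_{uv}=\sum_{z\in N(u)\cap N(v)}x_z .$$
Then
$$\sum_{v\in N(u)}M_{uv}=\sum_{z\in N(u)}x_zc_{uz}\le d_u.\tag{4}$$
With weights held fixed, isolating $u$ decreases $F/\beta$ by $g_u$, and deleting $uv$ decreases it by $j_{uv}$, where
$$g_u=\sum_{yz\in E(N(u))}w_{uyz}-\theta\sum_{v\in N(u)}w_{uv}>0,\qquad j_{uv}=x_ux_v(6M_{uv}-2\theta)>0 .$$
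By multilinearity, multiplying every $x_v$ by $1+\xi_v$ changes $F/\beta$ by
$$\sum_vg_v\xi_v+\sum_{\text{edges }uv}j_{uv}\xi_u\xi_v+\sum_{\text{triangles }uvz}w_{uvz}\xi_u\xi_v\xi_z.\tag{5}$$
The value $\xi_v=-1$ has the same effect as isolating $v$.

### A.1 Consequences of stability

**Lemma 9 (Local inequalities).**

*(a) For $Z\subseteq N(u)$, we have $\sum_{z\in Z}j_{uz}\ge\sum_{yz\in E(Z)}w_{uyz}$.*

*(b) For $Y\subseteq N[v]$, we have $\sum_{e\in E(Y)}j_e\le2\sum_{u\in Y}g_u$.*

*(c) For each $u$, some local move deletes exactly the edges at $u$ and decreases $F/\beta$ by at most*
$$\kappa_u=g_u-\sum_{z\in N(u)}x_z(g_z-2j_{uz})_+ .$$
*In particular, $\kappa_u>0$.*

*Proof.* (a) Deleting the edges $uz$ with $z\in Z$ decreases $F/\beta$ by the left side minus the right side.

(b) Let $J=\sum_{e\in E(Y)}j_e$, and let $R$ be the weight of the triangles inside $Y$. Deleting $E(Y)$ decreases $F/\beta$ by $J-2R$, so $R\le J/2$. Isolating all nodes of $Y$ decreases it by $\sum_{u\in Y}g_u-J+R$, which is also nonnegative. These two inequalities give the claim.

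(c) Isolate $u$. A neighbor $z$ with $g_z>2j_{uz}$ has $d_z\ge2$, since $g_z=j_{uz}$ at a leaf. Raise the weight of each such $z$ to $1/(d_z-1)$. This is a local move, with $\xi_z=1/(d_z-1)\in[x_z,1]$ at these neighbors and $\xi_z=0$ at the others. By Eq. (5), the change in $F/\beta$ is at least
$$-g_u+\sum_{z\in N(u)}\xi_z(g_z-j_{uz})-\sum_{yz\in E(N(u))}w_{uyz}\min\{\xi_y,\xi_z\}.$$
Apply (a) to $\{z\in N(u):\xi_z>s\}$ and integrate over $s>0$. This bounds the last sum by $\sum_z\xi_zj_{uz}$. The change is therefore at least $-\kappa_u$. ∎

### A.2 Interactions are bounded on average

**Lemma 10 (Total relative interaction).** *There is an absolute constant $C_1$ such that*
$$\Sigma:=\sum_u\sum_{v\in N(u)}\min\{1,j_{uv}/g_u\}\le C_1n .$$

*Proof.* We consider three ranges of $\theta$.

**Case $\theta\le0$.** Here $\sum_{v\in N(u)}j_{uv}\le2g_u$, so $\Sigma\le2n$.

**Case $0<\theta\le1/4$.** Cut a triangle $uyz$ off from the rest of the graph, and set its three weights to $1/2$. This changes $F/\beta$ by
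$$\tfrac34-\tfrac32\theta-(g_u+g_y+g_z)+(j_{uy}+j_{uz}+j_{yz})-w_{uyz}.$$
The change is zero if the triangle is already a component, and negative otherwise. Since $j_{uy}+j_{uz}\ge w_{uyz}$ by Lemma 9(a), every triangle contains a node with $g\ge1/8$.

Call a triangle *large* if its three degrees are at least 96. At most $\binom{96}2n$ edges lie in triangles that are not large, and they contribute $O(n)$ to $\Sigma$. For any other edge, $j_e$ is at most the weight of the large triangles containing it. These edges contribute at most $\sum_u2\mu_u/g_u$, where $\mu_u$ is the weight of the large triangles at $u$.

If $g_u\ge1/8$, then $\mu_u\le3\le24g_u$. Otherwise, each large triangle at $u$ contains a neighbor $z$ with $g_z\ge1/8$ and $d_z\ge96$. Let $\tau_{uz}=6x_ux_zM_{uz}$ be the weight of the triangles on $uz$. Common neighbors have weight at most $1/2$, so $j_{uz}\le\tau_{uz}\le3x_z\le1/32$. Hence
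$$x_z(g_z-2j_{uz})\ge x_z/16\ge\tau_{uz}/48 .$$
Lemma 9(c) now gives $\mu_u\le48g_u$. Thus $\Sigma=O(n)$.

**Case $\theta>1/4$.** Since $j_{uv}>0$, every edge has $M_{uv}\ge\delta:=1/12$. Put
$$\phi_u=x_u/g_u,\qquad f_u=\min\{d_u,\phi_u\},\qquad\Phi=\sum_uf_u .$$
We show that $\Sigma=O(\Phi)$, and then that $\Phi=O(n)$.

*Step 1: reduction to $\Phi$.* Let $\lambda_{uv}=\min\{1,\phi_ux_v\}$. Since $j_{uv}/g_u\le6\phi_ux_vM_{uv}$,
$$\min\{1,j_{uv}/g_u\}\le6\lambda_{uv}(1+M_{uv}).$$
Moreover,
$$\sum_{v\in N(u)}\lambda_{uv}M_{uv}=\sum_{vz\in E(N(u))}(\lambda_{uv}x_z+\lambda_{uz}x_v)\le2\sum_{v\in N(u)}\lambda_{uv}.$$
For the last inequality, assign each edge $vz$ to an endpoint $v$ of largest weight. Its term is at most $2\lambda_{uv}x_v$, and $v$ receives at most $d_v$ edges. Thus $\Sigma\le18\sum_u\sum_{v\in N(u)}\lambda_{uv}$.

Every ordered adjacent pair $(u,v)$ belongs to at least one of the following classes.

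- *$x_v\le x_u$, or $g_v\ge\max\{g_u,4j_{uv}\}$.* Fix $u$. The neighbors satisfying the first condition have total weight at most 1. Those satisfying the second have total weight at most 2, by Lemma 9(c). Their $\lambda_{uv}$ sum to at most $3f_u$.
- *$x_u<x_v$ and $g_v<g_u$.* Here $\lambda_{uv}\le\min\{1,x_v\phi_v\}$. For fixed $v$, these terms sum to at most $f_v$.
- *$x_u<x_v$ and $g_v<4j_{uv}$.* Here $1<24x_v\phi_vM_{uv}$. For fixed $v$, Eq. (4) bounds the number of such $u$ by $\min\{d_v,24\phi_v\}\le24f_v$.

Therefore $\Sigma\le18\cdot28\,\Phi$.

*Step 2: each node has many suitable neighbors.* Put $\gamma=\delta^2/16$. We claim that each $u$ has a set $Z_u$ of at least $2\gamma d_u$ neighbors $z$ satisfying
$$c_{uz}\ge\gamma d_z,\qquad j_{uz}\ge\gamma^2x_u^2,\qquad g_z\le2j_{uz}+g_u/\gamma^2.\tag{6}$$
The first condition implies $x_z\ge\gamma x_u$.

Write $p_z=x_zc_{uz}\le1$. By Eq. (4), $\sum_{z\in N(u)}p_z\ge\delta d_u$. So at least $(\delta-\gamma)d_u$ neighbors satisfy the first condition. Among these, let $B$ consist of those satisfying the second condition, and let $Z$ consist of the rest.

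Suppose that $|B|\le3\gamma d_u$. Then $|Z|\ge\delta d_u/2$, and
$$\sum_{y\in Z}\ \sum_{z\in Z\cap N(y)}x_z\ \ge\ \sum_{y\in Z}M_{uy}-\sum_{z\in N(u)\setminus Z}p_z\ \ge\ \tfrac12\delta^2d_u-4\gamma d_u=4\gamma d_u .$$
Since $x_y\ge\gamma x_u$ on $Z$, Lemma 9(a) gives $\sum_{z\in Z}j_{uz}\ge3x_u\cdot\gamma x_u\cdot4\gamma d_u=12\gamma^2x_u$. But this sum is at most $\gamma^2x_u$ by the definition of $Z$. Hence $|B|>3\gamma d_u$.

A node $z\in B$ that violates the third condition has $x_z(g_z-2j_{uz})>x_ug_u/\gamma$. By Lemma 9(c), there are at most $\gamma d_u$ such nodes. This proves the claim.

*Step 3: bounding $\Phi$.* Give each pair $(u,z)$ with $z\in Z_u$ the charge
$$f_u/d_u=\min\{1,x_u^2/g_u\}.$$
The total charge is at least $2\gamma\Phi$. Put $\Lambda=\gamma^{-3}$, and divide the pairs into three types.

*Type A: $j_{uz}\ge4g_u$.* By Eq. (6), $j_{uz}\ge\gamma^2g_z$. Fix $z$, and let $U$ be the set of nodes $u$ for which $(u,z)$ has this type. Lemma 9(b), applied to $U\cup\{z\}$, gives
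$$\sum_{u\in U}j_{uz}\le2g_z+\tfrac12\sum_{u\in U}j_{uz}.$$
Thus $|U|\le4/\gamma^2$. There are at most $4n/\gamma^2$ pairs of type A, each of charge at most 1.

Call $u$ *exceptional* if $x_u^2/g_u\ge4/\gamma^2$. For such $u$, all pairs $(u,z)$ with $z\in Z_u$ have type A. Hence the exceptional nodes have total degree at most $2n/\gamma^3$.

Every remaining pair has $j_{uz}<4g_u$, and therefore $g_z\le2g_u/\gamma^2$ by Eq. (6).

*Type B: $j_{uz}<4g_u$ and $d_z\ge d_u/\Lambda$.* Here $\phi_z\ge\gamma^3\phi_u/2$. By Eq. (6),
$$j_{uz}\,c_{uz}\min\{\phi_u,\phi_z\}\ge\frac{\gamma^6}{2\Lambda}\cdot\frac{x_u^2}{g_u}.$$
Apply Lemma 9(b) to $\{u\in N(v):\phi_u>s\}$, integrate over $s>0$, and sum over $v$. This gives
$$\sum_{\text{edges }uz}j_{uz}\,c_{uz}\min\{\phi_u,\phi_z\}\le2\sum_v\sum_{u\in N(v)}g_u\phi_u=2\sum_vW_v\le2n .$$
Each edge gives at most two pairs, so type B has total charge at most $8\Lambda n/\gamma^6$.

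*Type C: $j_{uz}<4g_u$ and $d_z<d_u/\Lambda$.* The pairs with $z$ exceptional have total charge at most $2n/\gamma^3$. If $z$ is not exceptional, then $\phi_z\le4f_z/\gamma^2$. Each pair $(u,z)$ of this type has charge at most $2x_z^2/(\gamma^2\Lambda^2g_z)$. Summing over at most $d_z$ choices of $u$ gives at most
$$\frac{2\phi_z}{\gamma^2\Lambda^2}\le\frac{8f_z}{\gamma^4\Lambda^2}\le\gamma f_z .$$

Adding the three types yields $2\gamma\Phi\le O(n)+\gamma\Phi$. Since $\gamma$ is an absolute constant, $\Phi=O(n)$. ∎

### A.3 Finding the cheap deletion

Put $h_v=x_vg_v$, $\bar d=m/n$, and $t=10/(\beta\bar d^{\,2})$. Let $X=\{v:h_v\le t\}$.

The nodes of degree below $\bar d$ have total degree at most $m$. By Eq. (2), $\beta g_v\le5x_vW_v$, so the remaining nodes satisfy $\sum g_v\le5n/(\beta\bar d)$. Those among them with $h_v>t$ have $d_v<g_v/t$, and hence total degree at most $m/2$. Therefore
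$$\sum_{v\in X}d_v\ge m/2.\tag{7}$$

Let $\rho_{zv}=\min\{1,2j_{vz}/g_z\}$. Then
$$\kappa_v=\sum_{z\in N(v)}\bigl[h_v-h_z(1-\rho_{zv})\bigr]\le\sum_{z\in N(v)}\bigl[h_v-\min\{h_z,t\}\bigr]+t\sum_{z\in N(v)}\rho_{zv}.$$
Sum over $v\in X$. In the first sum on the right, the two terms of each edge inside $X$ cancel, and each edge leaving $X$ contributes $h_v-t\le0$. By Lemma 10,
$$\sum_{v\in X}\kappa_v\le2t\Sigma\le2C_1tn .$$
By Eq. (7), some $v\in X$ therefore satisfies
$$\frac{\beta\kappa_v}{d_v}\le\frac{4C_1\beta tn}{m}=40C_1\Bigl(\frac nm\Bigr)^3 .$$
The move of Lemma 9(c) at $v$ deletes $r=d_v$ edges and decreases $F$ by at most $\beta\kappa_v$. This proves Proposition 5 with $C_0=40C_1$. ∎
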